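# A Dimension-Free Rate for the SINR Loss under Toeplitz Gaussian Interference with Bounded Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aubry, De Maio, and Pallotta estimate a radar disturbance covariance by projecting the sample covariance onto matrices with a noise floor and condition number at most $\kappa$. Their test scenarios have Toeplitz covariances and plane-wave steering vectors. This paper studies how far the Signal to Interference plus Noise Ratio (SINR) can be improved on that class, given $K$ independent Gaussian snapshots of dimension $N$, with $N,\kappa\ge2$. Let $D=\min\{\kappa\log(1+N/\kappa),\kappa^{3/2}\}$. For every $K$, every filter has a worst-case mean SINR loss at least of order $\min\{1,D/K\}$. An explicit filter attains the order $D/K$ once $K$ exceeds a constant times $\kappa^2\min\{\log^2N,\kappa\log^2\kappa\}$. Hence, beyond a sample size that depends only on $\kappa$, the worst minimax loss over all array sizes is of order $\kappa^{3/2}/K$. The projection estimators instead have a worst-case loss at least of order $\min\{1,N/K\}$, whatever the unitary invariant norm. The upper bound rests on an exact identity: the Cramér–Rao coefficient of the loss is half the mean degree of a vertex in a random spanning tree.

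## I. Introduction

The training needed by an adaptive filter is usually measured against the Reed–Mallett–Brennan law [2]. With $K\ge N$ Gaussian snapshots, sample matrix inversion loses on average a fraction $(N-1)/(K+1)$ of the optimal SINR. Prior knowledge is the standard remedy. In [1], it consists of a noise floor and a bound $\kappa$ on the condition number, enforced by projection in a unitary invariant norm.

Both case studies of [1], a uniform linear array and a coherent pulse train, also have a Toeplitz covariance, which the estimators of [1] do not exploit. The benefit of this structure for beamforming was studied in [3], and a Toeplitz version of the projection approach was developed in [4]. These works leave open the best loss achievable when both kinds of knowledge are available.

Two quantitative results are closest to that question. Eldar, Li, Musco, and Musco [5, Theorem 2.4] bound the spectral norm error of diagonal averaging. Their analysis leads to a loss of order $\kappa^2\log^2N/K$, which is unbounded in $N$. Cheng, Chen, and Song [6] prove a local asymptotic minimax bound on the loss in regular models of fixed dimension. They evaluate its coefficient for unstructured covariances and for a known number of point interferers, but not for the full Toeplitz class.

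Here the worst coefficient over Toeplitz matrices with condition number at most $\kappa$ is determined up to absolute constants. It is

$$D(N,\kappa)=\min\{\kappa\log(1+N/\kappa),\ \kappa^{3/2}\}.\tag{1}$$

It grows linearly in $N$ up to $N\approx\kappa$, then logarithmically, and stops growing when $\log N$ reaches the order $\sqrt\kappa$. For independent Gaussian data, the corresponding lower bound on the loss holds at every sample size. The matching upper bound requires a minimum sample size, which can be taken independent of $N$.

Several ingredients are classical. The filter is a two-step covariance matching estimator in the sense of [7], [8]. The passage from Toeplitz to Cauchy-like matrices is familiar from displacement theory [9], and effective resistances are known to govern estimation from noisy differences [10]. The regularity estimate adapts the conjugation method of [11]. The hard example is modeled on the truncated Hilbert matrix, whose norm approaches its limit at an inverse squared logarithmic rate [12].

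Section II states the problem, Section III derives the bounds, and Section IV compares them with the estimators of [1]. Section V concludes. The longer proofs are in the Appendix.

### Notation

Transpose and conjugate transpose are $(\cdot)^T$ and $(\cdot)^\dagger$, and $j=\sqrt{-1}$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_M^2=x^\dagger Mx$. Entries are indexed from $0$. The real space of $N\times N$ Hermitian Toeplitz matrices is $\mathcal T$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The relations $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

## II. Problem Formulation

Let $N\ge2$, $\kappa\ge2$, and $\sigma^2>0$. The secondary data $r_1,\dots,r_K$ are independent $\mathcal{CN}(0,M)$ vectors, and $M$ belongs to the Toeplitz part of the uncertainty set of [1]:

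$$\mathcal C=\{M\in\mathcal T:\ M\succeq\sigma^2I,\ \lambda_{\max}(M)\le\kappa\lambda_{\min}(M)\}.$$

Put $a(z)=[1,z,\dots,z^{N-1}]^T$. The steering vector is $s=a(z_0)/\sqrt N$ for a known $z_0$ with $|z_0|=1$. Demodulation preserves $\mathcal C$, so we take $z_0=1$.

The loss of a filter $\hat w$ and the minimax loss are

$$\ell(\hat w,M)=1-\frac{|\hat w^\dagger s|^2}{(\hat w^\dagger M\hat w)(s^\dagger M^{-1}s)},\qquad \mathcal R(N,K,\kappa)=\inf_{\hat w}\sup_{M\in\mathcal C}\mathbb E\,\ell(\hat w,M).$$

The infimum covers all measurable functions of the data, and $\ell(0,M)=1$. The filter constructed below is scale invariant, and the hard examples can be rescaled, so $\sigma^2$ plays no further role.

Let $\omega$ be the unit vector along $M^{-1/2}s$. Let $A_1,\dots,A_{2N-1}$ be a Frobenius orthonormal basis of $M^{-1/2}\mathcal TM^{-1/2}$. Define

$$d(M)=\sum_k\|(I-\omega\omega^\dagger)A_k\omega\|^2.\tag{2}$$

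This is the trace of the curvature of the loss against the inverse Fisher information. It is therefore the Cramér–Rao coefficient of [6] for the Toeplitz model.

## III. Derivation of the Bounds

### A. The Cramér–Rao Coefficient

Set $\mu_0=1/(a(1)^\dagger M^{-1}a(1))$. The matrix $M-\mu_0a(1)a(1)^\dagger$ is Toeplitz, positive semidefinite, and of rank $N-1$. Carathéodory's theorem [13] writes it as a positive combination of $N-1$ plane waves. Thus

$$M=\sum_{i=0}^{N-1}\mu_i\,a(z_i)a(z_i)^\dagger,\qquad \mu_i>0,\quad z_i=e^{j\theta_i},\quad\theta_0=0.$$

The nodes $\theta_i\in(-\pi,\pi]$ are distinct because $M$ is invertible. Give the complete graph on these nodes the edge weights

$$c_{ik}=\frac{b_i^2b_k^2}{|z_i-z_k|^2},\qquad b_i=\mu_i^{-1/2}\prod_{k\ne i}|z_i-z_k|^{-1}.$$

**Lemma III.1.** Let $M\in\mathcal T$ be positive definite. Draw a spanning tree with probability proportional to the product of its edge weights. Then

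$$d(M)=\tfrac12\,\mathbb E[\text{degree of node }0].$$

*Proof.* See Appendix A.

In particular, $d(M)\le(N-1)/2$, and symmetry gives $d(I)=(N-1)/N$. A look direction is hard exactly when it is a hub of the tree. The next lemma limits the size of such a hub.

For an integer $1\le m\le N$, let $\Pi_m$ average a vector over consecutive blocks of length $m$ and set the incomplete last block to zero.

**Lemma III.2.** There is an absolute constant $c_1\in(0,1/16]$ with the following property. Let $M\in\mathcal T$ satisfy $I\preceq M\preceq\kappa I$, and put $w=M^{-1}s$, $q=s^\dagger w$, and $\delta=c_1/\sqrt\kappa$. For every set $J$ of $m$ consecutive indices,

$$\sum_{p\in J}|w_p|^2+\|w-\Pi_mw\|^2\lesssim(m/N)^\delta q.$$

*Proof.* See Appendix B.

**Theorem III.3.** Every $M\in\mathcal C$ satisfies $d(M)\lesssim D(N,\kappa)$.

*Proof.* See Appendix C.

### B. A Filter Based on Two Projections

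For $\Omega\succ0$, define

$$\mathcal P_\Omega(S)=\arg\min_{T\in\mathcal T}\|\Omega^{-1/2}(S-T)\Omega^{-1/2}\|_F.$$

Split the data into two nearly equal parts with sample covariances $S_1,S_2$, and compute

$$\Omega=\mathcal P_I(S_1),\qquad \widehat M=\mathcal P_\Omega(S_2),\qquad \hat w=\widehat M^{-1}s.\tag{3}$$

If either matrix is not positive definite, use $\hat w=s$. For very large $N$, apply (3) to the sums over consecutive subarrays, whose length is specified in Appendix D.

**Theorem III.4.** For $K\ge2$ and $M\in\mathcal C$, the filter (3) satisfies

$$\mathbb E\,\ell(\hat w,M)\lesssim \frac{d(M)}K+N\exp\Big(-\frac{cK}{\kappa^2\log N}\Big).\tag{4}$$

Moreover, $\mathcal R(N,K,\kappa)\lesssim D(N,\kappa)/K$ if $N\le\kappa$, or if

$$K\ge C\kappa^2\min\{\log^2N,\ \kappa\log^2\kappa\}.\tag{5}$$

*Proof.* See Appendix D.

### C. A Lower Bound for All Filters

The hard covariance is the identity minus a sum of kernels $\cosh((p-p')/n_l)$, with geometrically spaced widths $n_l$. It couples the two ends of the aperture. Its optimal filter spreads over a number of scales that can reach the order $\sqrt\kappa$, and each scale costs order $\kappa$ snapshots.

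**Theorem III.5.** For all $N\ge2$, $\kappa\ge2$, and $K\ge1$,

$$\mathcal R(N,K,\kappa)\gtrsim\min\{1,D(N,\kappa)/K\}.$$

*Proof.* See Appendix E.

## IV. Performance Analysis

**Corollary IV.1.** One has $\sup_{M\in\mathcal C}d(M)\asymp D(N,\kappa)$. Under (5), $\mathcal R(N,K,\kappa)\asymp D(N,\kappa)/K$. In particular,

$$\sup_{N\ge2}\mathcal R(N,K,\kappa)\asymp\frac{\kappa^{3/2}}K\qquad\text{for }K\ge C\kappa^3\log^2\kappa.$$

*Proof.* The claims on $\mathcal R$ combine Theorems III.4 and III.5. Theorem III.3 bounds $\sup d(M)$ from above. For the reverse bound, let $K\to\infty$ in (4) and use Theorem III.5. ∎

Call a filter *equivariant* if replacing every $r_i$ by $Ur_i$ replaces $\hat w$ by $U\hat w$, for each unitary $U$ with $Us=s$. The estimators of [1] clip the sample eigenvalues at levels computed from those eigenvalues. Their filters are therefore equivariant for every unitary invariant norm.

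**Theorem IV.2.** Every equivariant filter has mean loss $\gtrsim\min\{1,N/K\}$ at a matrix in $\mathcal C$ with condition number $2$.

*Proof.* See Appendix F.

Under (5), the worst-case loss of the estimators of [1] thus exceeds the optimum by a factor at least of order $\min\{K,N\}/D(N,\kappa)$. For fixed $\kappa$ and a small prescribed loss, they need a sample size at least proportional to $N$. A sample size independent of $N$ suffices once the Toeplitz structure is used.

Theorem III.5 limits any further improvement. It also applies to every distribution-free guarantee that covers independent Gaussian data.

## V. Conclusions

For Toeplitz Gaussian interference with condition number at most $\kappa$, the quantity (1) takes the place of $N$ in the Reed–Mallett–Brennan rate, up to constants and under (5). The coefficient is bounded in the array size, and its worst value is of order $\kappa^{3/2}$.

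The bounds are not matched for $N>\kappa$ and sample sizes between $D$ and the threshold (5). In particular, the sample size needed for a small fixed loss, uniformly in $N$, is only located between the orders $\kappa^{3/2}$ and $\kappa^3\log^2\kappa$. The constants have not been optimized, and no upper bound is claimed for non-Gaussian data.

## Appendix

### A. Proof of Lemma III.1

Associate with $x\in\mathbb C^N$ the polynomial $f_x(z)=x^\dagger a(z)$. Then $\|x\|_M^2=\sum_i\mu_i|f_x(z_i)|^2$. Hence the polynomials

$$f_i(z)=\epsilon_ib_i\prod_{k\ne i}(z-z_k),\qquad|\epsilon_i|=1,\tag{6}$$

correspond to an $M$-orthonormal basis $x_0,\dots,x_{N-1}$. Since $Mx_0$ is proportional to $a(1)$, the vector $M^{1/2}x_0$ equals $\omega$ up to a phase.

Put $\beta_i(\theta)=2\sin((\theta-\theta_i)/2)$ and $B=\prod_i\beta_i^2$. Choose the phases $\epsilon_i$ so that $f_i\bar f_k=b_ib_kB/(\beta_i\beta_k)$ on the unit circle. For $i\ne k$,

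$$\frac1{\beta_i\beta_k}=\frac{\cot\frac{\theta-\theta_i}2-\cot\frac{\theta-\theta_k}2}{4\sin\frac{\theta_i-\theta_k}2}.$$

Each $T\in\mathcal T$ defines a linear functional $\mathcal L$ on trigonometric polynomials of degree at most $N-1$, through $x^\dagger Tx'=\mathcal L(f_x\bar f_{x'})$. It is real on real functions. Extend it to degree $N$, keeping this property, and set $y_i=\frac12\mathcal L(B\cot\frac{\theta-\theta_i}2)$.

In the basis $M^{1/2}x_i$, the matrix $A=M^{-1/2}TM^{-1/2}$ has a real diagonal and off-diagonal entries

$$A_{ik}=\frac{b_ib_k(y_i-y_k)}{2\sin\frac{\theta_i-\theta_k}2}.$$

Normalize $y_0=0$. Matrices of this form make up a space of dimension $2N-1=\dim\mathcal T$, so all of them occur. Define

$$\mathcal E(y)=\sum_{i<k}c_{ik}(y_i-y_k)^2,\qquad V(y)=\sum_{i\ge1}c_{0i}y_i^2.$$

Then $\|A\|_F^2=\sum_iA_{ii}^2+2\mathcal E(y)$ and $\|(I-\omega\omega^\dagger)A\omega\|^2=V(y)$. By (2), $2d(M)$ is the sum of the eigenvalues of $V$ relative to $\mathcal E$.

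This sum is $\sum_ic_{0i}R_{0i}$, where $R_{0i}$ is the effective resistance between nodes $0$ and $i$. By Kirchhoff's theorem [14, Ch. 4], $c_{0i}R_{0i}$ is the probability that the tree contains the edge $\{0,i\}$. ∎

### B. Proof of Lemma III.2

Two published results are used.

* Every finite Toeplitz matrix $M$ has a symbol $\varphi$ with $\|\varphi\|_\infty\le C\|M\|$, where $C$ does not depend on the size [15].
* The Riesz projection is bounded on $L^2(v)$ for every Muckenhoupt $A_2$ weight $v$, with a bound depending only on the $A_2$ constant [16].

Identify vectors with their Fourier series in $L^2(-\pi,\pi)$, and let $P$ project onto the coefficients $0,\dots,N-1$. The operator $\mathcal M=P\varphi P+I-P$ is self-adjoint, satisfies $\mathcal M\succeq I$, and maps $w$ to $s$.

Let $v(\theta)=1+N|\theta|$. The weights $v^b$ with $|b|\le1/2$ have uniformly bounded $A_2$ constants, and $P$ is a difference of two modulated Riesz projections. Therefore the entire operator function $F(z)=v^z\mathcal Mv^{-z}$ satisfies $\|F(z)\|\lesssim\kappa$ for $|z|\le1/4$.

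The odd Taylor terms cancel in $F(\delta)+F(-\delta)$. For small $c_1$, Cauchy's estimates thus give

$$\big\|\tfrac12(F(\delta)+F(-\delta))-\mathcal M\big\|\le C\kappa\delta^2\le\tfrac12.$$

Since $F(-\delta)=F(\delta)^\dagger$, the function $x=v^\delta w$ obeys

$$\tfrac12\|x\|^2\le\operatorname{Re}\langle F(\delta)x,x\rangle=\operatorname{Re}\langle v^{2\delta}s,w\rangle\le q+\|(v^{2\delta}-1)s\|\,\|w\|.$$

Now $|s(\theta)|\lesssim\sqrt N/v(\theta)$ and $v^{2\delta}-1\lesssim\delta v^{1/4}$, so $\|(v^{2\delta}-1)s\|\lesssim\delta$. Also $\|w\|^2\le q$ and $\delta^2\le1/\kappa\le q$. It follows that $\|v^\delta w\|^2\lesssim q$.

Split $w=w'+w''$, as sequences on $\mathbb Z$, where $w'$ carries the frequencies $|\theta|\le\Theta=(Nm)^{-1/2}$. Then $\|w''\|^2\lesssim(m/N)^\delta q$.

Each entry of $w'$ has squared modulus $\lesssim\Theta q$, so any $m$ entries carry energy $\lesssim(m/N)^{1/2}q$. The first difference of $w'$ has squared norm at most $\Theta^2q$. The discrete Poincaré inequality then bounds its total squared deviation from the block averages by $Cm^2\Theta^2q=C(m/N)q$. These bounds control $J$, the complete blocks, and the incomplete block. ∎

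### C. Proof of Theorem III.3

If $N\le\kappa$, then $D\asymp N$ and Lemma III.1 suffices. Assume $N>\kappa$ and scale so that $I\preceq M\preceq\kappa I$. We count the eigenvalues of $V$ relative to $\mathcal E$, all of which lie in $[0,1]$.

**1) A local inequality.** For $|\zeta|<1$, put

$$\mathcal K(\zeta)=a(\zeta)^\dagger M^{-1}a(\zeta)=\sum_i|f_i(\zeta)|^2,\qquad p_i(\zeta)=\frac{|f_i(\zeta)|^2}{\mathcal K(\zeta)}.$$

By (6), the probabilities $p_i(\zeta)$ are proportional to $b_i^2/|\zeta-z_i|^2$. Suppose that a node $i\ne0$ satisfies

$$|z_i-\zeta|\,|1-\zeta|\lesssim|z_i-1|\,(1-|\zeta|).\tag{7}$$

The triangle inequality gives $|z_i-z_k|\le2|z_i-\zeta||z_k-\zeta|/(1-|\zeta|)$. Hence, for $k\ne i$,

$$\frac{c_{0i}\,p_k(\zeta)}{c_{ik}\,p_0(\zeta)}=\frac{|1-\zeta|^2|z_i-z_k|^2}{|z_i-1|^2|\zeta-z_k|^2}\lesssim1.$$

If $\sum_kp_k(\zeta)y_k=0$, Jensen's inequality now yields

$$c_{0i}y_i^2\lesssim p_0(\zeta)\sum_{k\ne i}c_{ik}(y_i-y_k)^2.\tag{8}$$

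**2) A hierarchy of cells.** Consider the scales $t=\pi/2,\pi/4,\dots,t_*$, where $1/(2N)<t_*\le1/N$. Let $F_t=\{|\theta|>t\}$, and take $F_{t_*}$ as the root cell.

The children of $F_t$ are $F_{2t}$, if nonempty, and the two arcs forming $\{t<|\theta|\le2t\}$. Arcs are bisected until their length is $t_*$. The children of such a terminal arc are the nodes it contains. Write $n_Q$ for the number of children of a cell $Q$.

Assign to $Q=F_t$ the point $\zeta_Q=1-t/4$. Assign to an arc of length $t$ a point $\zeta_Q=(1-t/4)e^{j\theta}$ with $\theta$ in the arc. In a terminal arc containing nodes, choose $\theta$ to be a node of smallest $\mu_i$. An arc of length $t$ is at distance at least $t$ from $0$, so (7) holds for every cell and each of its nodes.

For a cell of scale $t$, we claim that

$$n_Q\,p_0(\zeta_Q)\lesssim\kappa t\,|f_0(\zeta_Q)|^2.\tag{9}$$

Unless $Q$ is a terminal arc, $n_Q\le3$ and $\mathcal K(\zeta_Q)\ge\|a(\zeta_Q)\|^2/\kappa\gtrsim1/(\kappa t)$, which proves (9).

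For an arc of length at most $1/N$, testing $M\preceq\kappa I$ on a steering vector in the arc shows that its nodes have total mass $\sum\mu_i\lesssim\kappa/N$. The chosen node of a terminal arc therefore has $1/\mu_i\gtrsim Nn_Q/\kappa$. Since $|rz_i-z_k|^2\ge r|z_i-z_k|^2$ for $0<r<1$,

$$\mathcal K(\zeta_Q)\ge|f_i(\zeta_Q)|^2\ge(1-t_*/4)^{N-1}/\mu_i\gtrsim Nn_Q/\kappa.$$

This proves (9) for terminal arcs. Also $\mu_i=1/\mathcal K(z_i)\ge1/N$, so at most $C\kappa$ nodes lie outside the root.

**3) Counting.** Fix $\varepsilon\in(0,1)$. Descend from the root and stop at the first cells with $p_0(\zeta_Q)\le\varepsilon$. At each of them impose $\sum_kp_k(\zeta_Q)y_k=0$. Impose $y_i=0$ at every node reached without stopping, and at every node outside the root. The number of linear conditions is at most

$$C\kappa+\sum_{Q:\,p_0(\zeta_Q)>\varepsilon}n_Q.$$

Under these conditions, (8) gives $V\le C\varepsilon\mathcal E$. By the min–max principle, the same number bounds the count of eigenvalues above $C\varepsilon$. Integration in $\varepsilon$ gives

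$$d(M)\lesssim\kappa+\sum_Qn_Q\,p_0(\zeta_Q).$$

At scale $t$, the discs of radius $t/8$ about the points $\zeta_Q$ have bounded overlap. They lie in the annulus $1-3t/8\le|z|\le1-t/8$. The coefficients of $f_0$ have moduli $|w_p|/\sqrt q$. Subharmonicity and Lemma III.2, applied to blocks of length about $1/t$, give

$$\sum_{Q\text{ of scale }t}t\,|f_0(\zeta_Q)|^2\lesssim\frac1q\sum_p|w_p|^2(1-t/8)^{2p}\lesssim(Nt)^{-\delta}.$$

By (9), scale $t$ contributes $\lesssim\kappa(Nt)^{-\delta}$. The geometric sum is $\lesssim\kappa/\delta\asymp\kappa^{3/2}$.

Each scale $t>t_*$ also contributes $\lesssim1/t$, because $p_0\le1$. Hence

$$d(M)\lesssim\kappa+\sum_t\min\{\kappa,1/t\}\lesssim\kappa\log(1+N/\kappa).\qquad∎$$

### D. Proof of Theorem III.4

**1) One projection.** Let $S$ be the sample covariance of $n$ snapshots. Fix $\Omega$ with $M\preceq2\Omega$ and $\|\Omega\|\le2\|M\|$, and put $\Delta=\mathcal P_\Omega(S)-M$. After whitening by $\Omega$, the map $\mathcal P_\Omega$ is an orthogonal projection. Thus for each Hermitian $Q$ there is a Hermitian $H$ with

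$$\operatorname{tr}(Q\Delta)=\operatorname{tr}\big(H(M^{-1/2}SM^{-1/2}-I)\big),\qquad\|H\|_F\le2\|\Omega^{1/2}Q\Omega^{1/2}\|_F.\tag{10}$$

This variable has mean zero and variance $\|H\|_F^2/n$.

As in [5], bound $\|\Delta\|$ by the supremum of $|\sum_{|k|<N}\Delta_ke^{jk\theta}|$, where $\Delta_k$ is the entry on the $k$th diagonal. The supremum is at most twice the maximum over $CN$ equispaced points. Each value of this polynomial is $\operatorname{tr}(Q\Delta)$ for a Hermitian $Q$ with

$$\|Q\|_F^2=\sum_{|k|<N}(N-|k|)^{-1}\lesssim\log N.$$

Bernstein's inequality for sums of centered exponential variables, applied to (10), gives

$$\Pr\{\|\Delta\|>\lambda_{\min}(M)/4\}\le CN\exp\big(-cn/(\kappa^2\log N)\big).\tag{11}$$

**2) Two projections.** Since $\mathcal P_I=\mathcal P_{\|M\|I}$, (11) applies to the first stage of (3). Outside its exceptional event, $\frac34M\preceq\Omega\preceq\frac54M$. Condition on such an $\Omega$, and put $X=M^{-1/2}(\widehat M-M)M^{-1/2}$.

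By (10), $\mathbb E[\operatorname{tr}(AX)^2]\lesssim\|A\|_F^2/K$ for every Hermitian $A$. The coordinates of $X$ in the basis used in (2) therefore have second moment matrix $\preceq(C/K)I$. Hence

$$\mathbb E\|(I-\omega\omega^\dagger)X\omega\|^2\lesssim d(M)/K.$$

By (11) again, $\|X\|\le1/4$ outside a second exceptional event. Write the whitened filter as $(I+X)^{-1}\omega=\alpha\omega+x$ with $x\perp\omega$. Multiplying by $I+X$ and projecting onto $\omega^\perp$ gives $\|x\|\le\frac43|\alpha|\,\|(I-\omega\omega^\dagger)X\omega\|$. The loss is $\|x\|^2/(|\alpha|^2+\|x\|^2)$, and (4) follows.

**3) Moderate dimensions.** If $N\le\kappa$, then $D\asymp N$. Use the mean loss $(N-1)/(K+1)$ of [2] for $K\ge N$, and the bound $\ell\le1$ otherwise.

If $N\ge\kappa$ and $K=u\kappa^2\log^2N$ with $u\ge C$, the last term of (4) is $N^{1-cu}\lesssim1/(uN^4)\le1/K$. Theorem III.3 then gives the claim.

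**4) Large dimensions.** Let $N>\kappa$ and $K\ge C\kappa^3\log^2\kappa$, and set $n_0=\lceil K^{1/\delta}\rceil$. Since $\log(2n_0)\lesssim\sqrt\kappa\log K$, for large $C$ Step 3 covers every dimension between $\kappa$ and $2n_0$.

For $N>2n_0$, take $m=\lfloor N/n_0\rfloor$ and $n=\lfloor N/m\rfloor\in[n_0,2n_0]$. Let $E$ be the $N\times n$ matrix of normalized block indicators, so that $EE^\dagger=\Pi_m$. The data $E^\dagger r_i$ have a Toeplitz covariance with condition number at most $\kappa$, and $E^\dagger s$ has equal entries. Apply (3) to these data and multiply the resulting filter by $E$.

The normalized SINR is the product of that in the reduced problem and that of the best filter in the range of $E$. By Lemma III.2, the latter filter has loss at most

$$\|w-\Pi_mw\|_M^2/q\lesssim\kappa n_0^{-\delta}\le\kappa/K.$$

The total mean loss is $\lesssim(D(n,\kappa)+\kappa)/K\lesssim D(N,\kappa)/K$. ∎

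### E. Proof of Theorem III.5

We use the following standard identity (see [6, Lemma 1]). If $\hat w^\dagger s=1$ and $w_M=M^{-1}s/(s^\dagger M^{-1}s)$, then

$$\frac{\ell}{1-\ell}=(s^\dagger M^{-1}s)\,\|\hat w-w_M\|_M^2.\tag{12}$$

When $M$ has condition number at most $3$ and $\|s\|=1$, one has $\|w_M\|\le3$. Projecting the normalized filter onto the ball of radius $3$ then gives an estimator of $w_M$ with squared error $\lesssim\ell$. If $\hat w^\dagger s=0$, use the estimate $0$.

For a small absolute constant $c_0$, set

$$h=\min\{\kappa/6,N/4\},\qquad L=\big\lfloor\min\{c_0\sqrt h,\ \log_4(N/h)\}\big\rfloor.$$

If $h<c_0^{-2}$, then $D\lesssim1$. In this case let $v=a(e^{j\pi/N})/\sqrt N$, for which $2/\pi\le|s^\dagger v|\le1/\sqrt2$. The covariances $I$ and $I+vv^\dagger/(2\sqrt K)$ give data laws at Kullback–Leibler divergence at most $1/8$. Their vectors $w_M$ are at distance $\gtrsim K^{-1/2}$. Le Cam's two-point bound [17] gives $\mathcal R\gtrsim1/K$.

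Now assume $h\ge c_0^{-2}$, so that $L\ge1$ and $hL\asymp D$. Since $\mathcal R$ is nonincreasing in $K$, it suffices to prove $\mathcal R\gtrsim hL/K$ for $K\ge hL$.

**1) The covariance.** Put $m=\lfloor NL/(h4^L)\rfloor\ge1$ and $n_l=2^lm$ for $1\le l\le2L$. Then $n_{2L}\asymp NL/h$ and $n_{2L}\le N$. Define

$$e_l(p)=\gamma_l\cosh\frac{p-(N-1)/2}{n_l},\qquad o_l(p)=\gamma_l\sinh\frac{p-(N-1)/2}{n_l},$$

with $\gamma_l>0$ chosen so that $\|e_l\|=1$. These vectors are respectively even and odd under index reversal. Moreover,

$$e_l(p)\asymp n_l^{-1/2}e^{-\min\{p,N-1-p\}/n_l},\qquad G_{lk}:=e_l^Te_k\asymp2^{-|l-k|/2}.$$

Let $\alpha_l=1/\sum_kG_{lk}\asymp1$, and set

$$H_e=\sum_l\alpha_le_le_l^T,\qquad H_o=\sum_l\alpha_lo_lo_l^T,\qquad M_0=I-(1-1/h)(H_e-H_o).$$

The subtraction formula for $\cosh$ shows that $M_0$ is Toeplitz.

The positive vector $u=\sum_le_l$ satisfies $H_eu=u$, so $\|H_e\|=1$ by the Perron–Frobenius theorem. Also $|H_o|\le H_e$ entrywise, so $\|H_o\|\le1$. Thus $M_0$ has spectrum in $[1/h,1]$ on even vectors and in $[1,2]$ on odd vectors.

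**2) Its inverse.** For a real even $x$, put $g_l=\alpha_le_l^Tx$. Then

$$x^T(I-H_e)x\ge x^T(H_e-H_e^2)x=\tfrac12\sum_{l,k}G_{lk}(g_l-g_k)^2,$$

and $\|x\|^2\ge x^TH_ex\asymp\sum_lg_l^2$. Therefore

$$\sum_l(g_{l+1}-g_l)^2+h^{-1}\sum_lg_l^2\lesssim\|x\|_{M_0}^2.$$

Cauchy–Schwarz and $L\le\sqrt h$ give

$$\max_lg_l-\min_lg_l\lesssim\sqrt L\,\|x\|_{M_0},\qquad\max_l|g_l|\lesssim\sqrt{h/L}\,\|x\|_{M_0}.\tag{13}$$

The second bound implies $e_l^TM_0^{-1}e_l\lesssim h/L$. On even vectors $M_0^{-1}=I+R$, where

$$R=(1-1/h)H_eM_0^{-1}\succeq0,\qquad\operatorname{tr}R\lesssim h.\tag{14}$$

Now take $x=w=M_0^{-1}s$ and $q=s^Tw=\|w\|_{M_0}^2$. Then $w=s+(1-1/h)\sum_lg_le_l$ and $s^Tu\asymp\sqrt{L/h}$. By (13), $1\le q\le1+C\sqrt q$, so $q\asymp1$.

Furthermore, $\sum_lg_l/\alpha_l=u^Tw=h\,u^Ts\asymp\sqrt{hL}$, so $\max_lg_l\gtrsim\sqrt{h/L}$. The oscillation in (13) is $\lesssim\sqrt L\le c_0\sqrt{h/L}$. None of these constants depends on $c_0$. For small $c_0$, every $g_l$ is therefore $\gtrsim\sqrt{h/L}$. Hence, entrywise,

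$$w\gtrsim\sqrt h\,y,\qquad y:=L^{-1/2}\sum_{l\le L}e_l.\tag{15}$$

This vector satisfies $\|y\|\lesssim1$ and $\|y\|_1^2\lesssim2^Lm/L$.

**3) Perturbations.** Let $\nu$ range over the integers from $\nu_0=\lceil\nu_1/2^L\rceil$ to $\nu_1=\lfloor N/(2m)\rfloor$. Then $\nu_0\asymp h2^L/L$, $\nu_0>2^L$, and $\sum_\nu1/\nu\asymp L$.

Let $U_\nu$ have entry $1$ at $(p,p')$ when $N-\nu m\le p-p'<N-(\nu-1)m$, and $0$ elsewhere. Put $T_\nu=j(U_\nu-U_\nu^T)\in\mathcal T$. These matrices have disjoint supports and exchange even and odd vectors. They satisfy $\|T_\nu\|\le2m$ and $\|T_\nu\|_F^2\le2\nu m^2$.

For $0\le p<(\nu-1)m$, the entry of $U_\nu y$ with index $N-(\nu-1)m+p$ is $y_{p+1}+\dots+y_{p+m}\gtrsim my_p$. Since $(\nu-1)m\ge n_L$, it follows that $\|U_\nu y\|^2\gtrsim m^2$. The ranges of $U_\nu$ and $U_\nu^T$ are supported on disjoint halves of the aperture. Thus (15) gives

$$(T_\nu y)^\dagger T_\nu w\ge(U_\nu y)^TU_\nu w\gtrsim m^2\sqrt h.\tag{16}$$

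For real $\tau$, define $T(\tau)=\sum_\nu\tau_\nu T_\nu$ and $A(\tau)=M_0^{-1/2}T(\tau)M_0^{-1/2}=\sum_\nu\tau_\nu A_\nu$. Let $\Gamma$ be the real positive semidefinite matrix with $\tau^T\Gamma\tau=\operatorname{tr}(T(\tau)RT(\tau))$. By (14), $\Gamma_{\nu\nu}\lesssim m^2h$.

The matrix $A(\tau)$ has only even–odd blocks, and $M_0\succeq I$ on odd vectors. Consequently $\|A_\nu\|\le2m\sqrt h$ and

$$\|A(\tau)\|^2\le\|T(\tau)\|^2+\tau^T\Gamma\tau,\qquad\|A(\tau)\|_F^2\lesssim\sum_\nu\nu m^2\tau_\nu^2+\tau^T\Gamma\tau.\tag{17}$$

If $\|A(\tau)\|\le\eta\le1/2$, then $M_0+T(\tau)$ has condition number at most $6h\le\kappa$. One common rescaling puts all these matrices in $\mathcal C$.

**4) The quantity to be estimated.** Whiten by $M_0$, and put $\omega=M_0^{-1/2}s/\sqrt q$. By (12), any filter yields an estimator $\hat\psi$ of

$$\psi(\tau)=\frac{(I+A(\tau))^{-1}\omega}{\omega^\dagger(I+A(\tau))^{-1}\omega}$$

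with $\|\hat\psi-\psi\|^2\lesssim\ell$.

Since $\omega$ is even and $A_\nu\omega$ is odd, $\partial_\nu\psi=-A_\nu\omega+O(\eta\|A_\nu\|)$ on $\{\|A(\tau)\|\le\eta\}$. Define the test vectors $t_\nu=-M_0^{1/2}T_\nu y/\nu$, whose norms are $\lesssim m/\nu$. Fix $\eta$ to be a sufficiently small absolute constant. Then (16) yields

$$\sum_\nu\operatorname{Re}\,t_\nu^\dagger\partial_\nu\psi\gtrsim m^2\sqrt h\,L.\tag{18}$$

**5) The prior.** Let $\phi$ be the density of independent centered Gaussian variables $\tau_\nu$ with variances $c_2/(K\nu m^2)$.

One has $\|T(\tau)\|\le2m\sup_\theta|\sum_\nu\tau_\nu e^{j\nu\theta}|$. The Gaussian maximal inequality on a grid of $C\nu_1$ points gives $\mathbb E\|T(\tau)\|^2\lesssim c_2L\log(\nu_1)/K$. Since $\log\nu_1\lesssim h$, (17) gives

$$\mathbb E\|A(\tau)\|^2\lesssim c_2hL/K\le c_2.$$

Fix $c_2$ so small that $\|A(\tau)\|\le\eta/2$ with probability at least $1/2$.

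Take the prior density proportional to $\chi^2\phi$, where $\chi=\min\{1,(2-2\|A(\tau)\|/\eta)_+\}$. It is Lipschitz and supported in the compact set $\{\|A(\tau)\|\le\eta\}$, and $\int\chi^2\phi\ge1/2$.

In a direction $\xi$, the derivative of $\chi$ has modulus at most $2\|A(\xi)\|_F/\eta$. The Fisher information of the prior in that direction is therefore $\lesssim\|A(\xi)\|_F^2+K\sum_\nu\nu m^2\xi_\nu^2$. That of the data is at most $4K\|A(\xi)\|_F^2$. By (17), the sum $\mathcal F$ of the prior information and the mean data information satisfies

$$\mathcal F\preceq CK\big(\operatorname{diag}(\nu m^2)+\Gamma\big).$$

**6) Conclusion.** Let $W_{\nu\nu'}=\operatorname{Re}\,t_\nu^\dagger t_{\nu'}$. Integration by parts in $\tau$ and Cauchy–Schwarz give the multivariate van Trees inequality [18]:

$$\mathbb E\|\hat\psi-\psi\|^2\ge\frac{\big(\sum_\nu\mathbb E\operatorname{Re}\,t_\nu^\dagger\partial_\nu\psi\big)^2}{\operatorname{tr}(\mathcal FW)}.$$

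First, $\sum_\nu\nu m^2W_{\nu\nu}\lesssim m^4L$. Second, Young's convolution inequality gives $\|T(\xi)y\|^2\lesssim m\|y\|_1^2\|\xi\|^2$. Hence $W\preceq C(2^Lm^2/L)\operatorname{diag}(\nu^{-2})$, and

$$\operatorname{tr}(\Gamma W)\lesssim\frac{2^Lm^2}{L}\cdot\frac{m^2h}{\nu_0}\lesssim m^4.$$

Thus $\operatorname{tr}(\mathcal FW)\lesssim Km^4L$. Together with (18), this gives

$$\mathcal R\gtrsim\frac{m^4hL^2}{Km^4L}=\frac{hL}K.\qquad∎$$

### F. Proof of Theorem IV.2

Take $v=a(e^{j\pi/N})/\sqrt N$ and $M=\sigma^2(I+vv^\dagger)\in\mathcal C$. After a phase change, $v=\alpha s+\beta u$, where $u\perp s$ is a unit vector and $\alpha,\beta\asymp1$ are real and positive.

Let $u$ vary over the unit sphere of $s^\perp$. An equivariant filter has the same mean loss at all the resulting covariances. It therefore suffices to bound the minimax loss over this family.

Here $w_M=s-\alpha\beta u/(2-\alpha^2)$. By (12), a filter yields an estimator of $u$ with squared error $\lesssim\ell$. The divergence between the data laws for $u$ and $u'$ is $K(1-|v^\dagger v'|^2)/2\lesssim K\|u-u'\|^2$.

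Choose an orthonormal basis $u_0,\dots,u_{2N-3}$ of $s^\perp$, viewed as a real space, and consider the hypercube

$$u=\sqrt{1-\varepsilon^2}\,u_0+\frac{\varepsilon}{\sqrt{2N-3}}\sum_{k\ge1}\pm u_k,\qquad\varepsilon^2=c\min\{1,N/K\}.$$

For small $c$, adjacent vertices have divergence at most $1/8$. Assouad's lemma [17] gives a worst-case mean squared error $\gtrsim\varepsilon^2$. ∎
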